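\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Algorithm}{Algorithm}

\title{Instrumented Difference-in-Differences with Two Regions and Arbitrary Stationary Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumented difference-in-differences (DID-IV) studies often compare only a few regions, so regional shocks do not average out. We consider one exposed region, one control region and a fixed exposure date, and we maintain exclusion, no carryover, no anticipation and monotonicity. We construct a confidence set for a weighted average of complier effects that has at least nominal coverage in finite samples whenever the violations of parallel trends are strictly stationary. Coverage requires no mixing, moment, homogeneity or instrument strength condition. Suppose further that the shocks are stationary in levels with bounded variance, effects are bounded, the first stage persists, and the numbers of periods before and after exposure are both of order $T$. With harmonic weights, the set then shrinks at rate $1/\log T$ under every pattern of serial correlation, and this rate is minimax. For first stage paths of bounded curvature, we find the threshold of instrument strength for uniform consistency and the exact minimax constant. We also determine which weighted averages can be estimated uniformly consistently. The usual average over post-exposure periods cannot.
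\end{abstract}

\section{Introduction}\label{sec:intro}
When a reform serves as an instrument, the identifying variation often comes from very few places. For example, \citet{Oreopoulos} instruments schooling with a rise in the school-leaving age that took effect in Britain in 1947 and in Northern Ireland in 1957. \citet{Miyaji} calls such a design a staggered instrumented difference-in-differences (DID-IV), shows that it identifies the cohort specific local average treatment effect on the treated (CLATT), and revisits this example. Inference in that paper rests on many independent individuals or many clusters. With two regions, however, a shock that hits one region in one period is not reduced by sampling more individuals. If the shocks are persistent, it need not be reduced by averaging over more periods either. The remedies that we know of use additional clusters, restrict the serial dependence, or impose a Gaussian-type distribution.

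In this paper, we show that valid and consistent inference is possible without any of these. We take the exposure date as fixed and keep the exclusion, no carryover, no anticipation and monotonicity assumptions of DID-IV. We allow parallel trends to fail in every period, for both the treatment and the outcome, and we require that the failures form a strictly stationary sequence.

Our first result is a confidence set for any prespecified weighted average of the CLATTs (Theorem \ref{thm:cs}). Its coverage is at least nominal in finite samples under every such sequence. The instrument may be weak, and the effects may vary freely and depend on the shocks. The critical value is computed from placebo exposure dates. The usual placebo quantile can have coverage arbitrarily close to zero in this model, so we replace it with a monotone recursion that starts from a conservative value.

Our second result is that this set can be made to shrink uniformly. We compare the $l$-th period after exposure with the $l$-th period before it, with a weight of roughly $1/l$. If the shocks are stationary in levels, the standard deviation of this contrast is at most $\pi$ times that of a single shock, while a persistent effect accumulates like $\log T$ (Theorem \ref{thm:est}). With bounded effects and shock variance, a persistent first stage, and long periods before and after exposure, the confidence set has radius of order $1/\log T$ (Corollary \ref{cor:rate}). The rate is slow, but it is a worst case. A version with data-driven weights keeps both guarantees and attains the rate $\log T/\sqrt{T}$ when the spectral density is bounded (Theorem \ref{thm:adapt}).

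Our third result is that the worst case cannot be improved (Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}). Let $p_l$ be the share of compliers $l$ periods after exposure. Consider nonrandom paths $(p_l)$ of bounded curvature, and a pre-exposure period at least proportional to the post-exposure period. Then uniformly consistent estimation is possible if and only if $\sum_l p_l/(l+1)$ diverges, and our estimator attains the exact minimax constant. The lower bound holds even when the effect is constant, the first stage is known and the shocks are Gaussian. Thus instrument strength is measured here by a harmonic sum of first stages, rather than a sum of squares. A reform that is phased in linearly over the whole post-exposure period remains a weak instrument, however long that period is.

Finally, we determine which weighted averages can be learned when effects are bounded and the first stage persists (Theorem \ref{thm:weights}). Given enough pre-exposure periods, the condition is that no band of horizons between $h$ and $2h$ retains a fixed share of the weight. It fails for each single CLATT and for the cohort summary proposed by \citet{Miyaji}.

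These results concern long panels. We show that some length is unavoidable, and that the eleven pre-reform cohorts in the schooling example are too few for a $95\%$ set under stationarity alone.

Section \ref{sec:design} sets out the design. Section \ref{sec:inference} gives the estimator and the confidence set, and Section \ref{sec:opt} establishes their optimality. Section \ref{sec:ext} extends the results, Section \ref{sec:app} returns to the example, and Section \ref{sec:conc} closes. The Appendix collects the proofs.

\subsection*{Related literature}
DID-IV designs were studied with two periods by \citet{dC} and \citet{Hudson}, under different assumptions by \citet{dCDH}, and with staggered exposure by \citet{Miyaji}. \citet{CSX} and \citet{RP} add covariates, with many independent units. \citet{Picchetti} gives a design-based analysis of fuzzy DID, including confidence sets under known bounds on the confounding terms. We need neither independent units nor a known bound for coverage.

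The problem of group-level shocks was emphasized by \citet{BDM} and \citet{DonaldLang}; \citet{AFW} survey the case of few treated units. \citet{ConleyTaber}, \citet{FermanPinto} and \citet{Hagemann} learn about the shocks from additional control clusters. The closest methods to ours use the time dimension. The test of \citet{Andrews} is asymptotically valid for each stationary ergodic process, with a fixed number of post-exposure periods. The test of \citet{CWZ} is exact under exchangeability and approximately valid under mixing. \citet{PP} study finite-sample size control for constant regression coefficients under Gaussian or elliptical stationary errors. We are not aware of an earlier procedure that is valid in finite samples under stationarity alone and is also uniformly consistent.

Several of our tools are borrowed. The recursion modifies the online quantile updates of \citet{GibbsCandes} and \citet{ACT}, whose distribution-free guarantee is an average over time. We make the update monotone and use the backward construction of \citet{Loynes} to obtain a guarantee at one fixed date. The harmonic contrast is a tapered discrete Hilbert transform, and its variance bound is a form of Hilbert's inequality. Averaging over time scales also underlies the prediction of arbitrary bounded sequences at a random time \citep{Drucker,QiaoValiant}. Our least favorable spectrum is familiar from robust signal detection \citep{KassamPoor}. The link between minimax prediction and Hankel operators is due to \citet{Grenander}, and Theorem \ref{thm:weights} builds on it and on \citet{Nehari}. Theorem \ref{thm:adapt} uses a follow-the-leader argument in the style of \citet{HAK}, which \citet{Chen} applied to synthetic control under random timing.

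\section{DID-IV designs with regional shocks}\label{sec:design}
This section describes the setting, the target parameter and the assumptions on the shocks.

\subsection{Set up}
There are two regions and periods $t=1,\dots,T$. Region 1 is exposed to the instrument from a nonrandom date $e\ge 2$ onward, so there are $M=T-e+1$ post-exposure periods. Region 0 is not exposed by period $T$. If it is exposed later, the sample ends before that date.

Unit $i$ has a binary treatment $D_{i,t}$ and an outcome $Y_{i,t}$. Its potential treatment is $D^e_{i,t}$ under exposure from date $e$, and $D^\infty_{i,t}$ if it is never exposed. We keep the following conditions of \citet{Miyaji}.

\begin{Assumption}[DID-IV]\label{as:iv}
(i) No carryover and exclusion: $Y_{i,t}=Y_{i,t}(D_{i,t})$, where the potential outcomes $Y_{i,t}(0)$ and $Y_{i,t}(1)$ do not depend on the instrument or on treatments in other periods. (ii) No anticipation: $D_{i,t}=D^\infty_{i,t}$ in region 0, and in region 1 for $t<e$. (iii) Monotonicity: $D_{i,t}=D^e_{i,t}\ge D^\infty_{i,t}$ in region 1 for $t\ge e$.
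\end{Assumption}

Let $X_t=(X^Y_t,X^D_t)'$ be the average of $(Y_{i,t},D_{i,t})'$ in region 1 minus its average in region 0. Let $U_t=(U^Y_t,U^D_t)'$ be the same gap for $(Y_{i,t}(D^\infty_{i,t}),D^\infty_{i,t})'$. We call $U_t$ the never exposed gap. All of these averages are random, and we assume no independence across units. They may be taken over a population or over a sample, from a panel or from repeated cross sections. In a sample, the sampling error is part of $U_t$, and the effects below refer to the sampled units.

\subsection{Target parameter}
For $l=0,\dots,M-1$, the compliers in period $e+l$ are the units of region 1 with $D^e_{i,e+l}>D^\infty_{i,e+l}$. Let $p_l$ be their share. Let $\beta_l$ be their average of $Y_{i,e+l}(1)-Y_{i,e+l}(0)$, set to zero if $p_l=0$. Thus $\beta_l$ is the realized value of $CLATT_{e,e+l}$. Exposure changes the treatment and the outcome only for compliers, so Assumption \ref{as:iv} gives
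\begin{equation}\label{eq:model}
X_t=U_t\quad (t<e),\qquad X_{e+l}=U_{e+l}+p_l\,(\beta_l,1)'\quad (0\le l<M).
\end{equation}

Fix $L\le M$ and nonnegative weights $a=(a_0,\dots,a_{L-1})$, not all zero. Our target is
\[
\theta(a)=\frac{\sum_{l<L}a_lp_l\beta_l}{H(a)},\qquad\text{where}\quad H(a)=\sum_{l<L}a_lp_l .
\]
It is a convex average of the CLATTs when $H(a)>0$, and we set it to zero otherwise. Equal weights with $L=M$ give the cohort summary $\theta^{IV}_{sel}(e)$ of \citet{Miyaji}. Unless we say otherwise, $p_l$ and $\beta_l$ may be random and may depend on the never exposed gaps in any way.

\subsection{Identifying assumptions}
Exact parallel trends would make $U_t$ constant. We assume instead that the departures from it have a distribution that does not depend on the date.

\begin{Assumption}[Stationary violations of parallel trends]\label{as:incr}
The increments $(U_t-U_{t-1})_{t=2}^T$ are distributed as a segment of a strictly stationary process indexed by $\mathbb Z$.
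\end{Assumption}

Assumption \ref{as:incr} allows long memory, cycles, unit roots, linear drifts, infinite variance and non-ergodic behavior. It rules out an exposure date that is chosen in response to recent shocks. It is all that we need for coverage. For consistency we use a stronger condition, which excludes unit roots and drifts in the gap.

\begin{Assumption}[Stationary shocks in levels]\label{as:level}
$U_t=\mu+\xi_t$, where $\mu$ is any random vector and $\xi_t=(\xi^Y_t,\xi^D_t)'$ is a segment of a strictly stationary process with $\sigma^2=\Var(\xi^Y_t)+\Var(\xi^D_t)<\infty$.
\end{Assumption}

Under Assumption \ref{as:level}, both parallel trends assumptions hold in expectation over the shocks. Region effects, common time effects and the autocorrelation of $\xi_t$ are unrestricted.

Some of our results refer to the following class. Fix $\underline p\in(0,1]$ and positive constants $B$ and $\bar\sigma$. Let $\mathcal M$ be the set of models that satisfy Assumptions \ref{as:iv} and \ref{as:level} with $\sigma\le\bar\sigma$, and in which $p_l\ge\underline p$ and $|\beta_l|\le B$ almost surely for all $l$.

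\section{Estimation and inference}\label{sec:inference}
We first give an estimator whose precision does not depend on the serial correlation. We then construct the confidence set. Throughout, $\|\cdot\|$ is the Euclidean norm.

\subsection{Harmonic Wald-DID estimator}
For a sequence $x$ and a date $t$, define the contrast
\[
W_t(x)=\sum_{l<L}a_l\,(x_{t+l}-x_{t-1-l}).
\]
Suppose $L\le e-1$, and write $W_e(X)=(W^Y,W^D)'$ and $W_e(U)=\eta=(\eta^Y,\eta^D)'$. By \eqref{eq:model},
\begin{equation}\label{eq:contrast}
(W^Y,W^D)'=H(a)\,(\theta(a),1)'+\eta .
\end{equation}
The weighted Wald-DID estimator is $\hat\theta=W^Y/W^D$, set to zero if $W^D=0$. We propose the \emph{harmonic weights}
\begin{equation}\label{eq:harm}
a_l=\frac{1}{l+1/2}-\frac1L,\qquad l=0,\dots,L-1 .
\end{equation}
They are positive, and their sum lies between $\log L$ and $1+\log L$. For these weights we write $\theta$ and $H$ without an argument, and we call $H$ the \emph{harmonic strength} of the instrument.

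\begin{Theorem}\label{thm:est}
Suppose Assumptions \ref{as:iv} and \ref{as:level} hold, $L\le\min\{M,e-1\}$, and the weights are harmonic. Then $\E[(c'\eta)^2]\le\pi^2\Var(c'\xi_t)$ for every $c\in\mathbb R^2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\hat\theta-\theta|\le\frac{2\pi\sigma\sqrt{1+\theta^2}}{\sqrt\delta\,H}\qquad\text{whenever } H>\frac{2\pi\sigma}{\sqrt\delta}.
\]
In particular, $\hat\theta-\theta=O_p(1/\log L)$ uniformly over $\mathcal M$ as $L\to\infty$.
\end{Theorem}

The intuition is as follows. A before-and-after comparison with a window of length $h$ is fooled by a cycle whose length is of order $h$. A persistent effect appears in the comparisons at every time scale, and there are about $\log L$ scales. A stationary shock must divide a fixed variance among them. Harmonic weights treat all scales equally, so no such shock can imitate the effect at all of them.

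\begin{Remark}\label{rem:twfe}
On $L$ periods before and $L$ periods after exposure, with cells of equal size, the two-way fixed effects IV estimator corresponds to $a_l=1/L$. A random-phase sinusoid with frequency $\pi/L$ and unit variance gives that contrast a standard deviation of $2/(L\sin(\pi/2L))\ge 4/\pi>1.27$, for every $L$. For harmonic weights scaled to sum to one, the worst-case standard deviation is below $0.97$ at $L=10$ and below $0.55$ at $L=120$, and it tends to zero.
\end{Remark}

\subsection{A confidence set under stationarity}
The next procedure applies to any nonrandom weights $a$. It moves the exposure date back by $L,2L,\dots,nL$ periods and uses the resulting placebo contrasts to bound $\|\eta\|$.

\begin{Algorithm}\label{alg}
Before seeing the data, choose a level $\alpha\in(0,1)$, a step $\lambda>1$, a cap $K>0$ and an integer $n\ge1$ with $(n+1)L\le e-1$. Put $\gamma=\alpha/(1-\alpha)$.
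\begin{itemize}
\item[(i)] Compute the placebo scores $S_j=\|W_{e+jL}(X)\|$ for $j=-n,\dots,-1$.
\item[(ii)] Set $Q_{-n}=K$, and for $j=-n,\dots,-1$ compute
\begin{equation}\label{eq:rec}
Q_{j+1}=\min\bigl\{K,\ \lambda Q_j,\ \max\{\lambda^{-\gamma}Q_j,\ \lambda S_j\}\bigr\}.
\end{equation}
\item[(iii)] Set $\hat c=Q_0$ if $\lambda Q_0\le K$, and $\hat c=\infty$ otherwise.
\item[(iv)] Report $\widehat C=\bigl\{b\in\mathbb R:\ |W^Y-bW^D|\le\hat c\sqrt{1+b^2}\bigr\}$.
\end{itemize}
\end{Algorithm}

The threshold $Q_j$ moves toward $\lambda S_j$, but in one step it can rise at most by the factor $\lambda$ and fall at most by the factor $\lambda^{\gamma}$. Step (iv) is an inversion in the manner of \citet{AR}. The tuning constants and the units of the outcome affect the size of $\widehat C$, but not its validity.

\begin{Theorem}\label{thm:cs}
Suppose Assumptions \ref{as:iv} and \ref{as:incr} hold.
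\begin{itemize}
\item[(i)] For every choice of $a$, $\lambda$, $K$ and $n$ in Algorithm \ref{alg}, $\Prb(\theta(a)\in\widehat C)\ge1-\alpha$.
\item[(ii)] Let $0<q\le K/\lambda^2$, and suppose $\alpha_q=\alpha-n^{-1}\log_\lambda(K/q)$ is positive. Then
\[
\Prb(\hat c>\lambda q)\le\Prb(\|\eta\|>q)/\alpha_q .
\]
\item[(iii)] Fix $a$ and the law of the increments, and suppose the sequence $(\|W_{jL}(U)\|)_{j\in\mathbb Z}$ is ergodic. Let $n\to\infty$, $\lambda\downarrow1$ and $K\to\infty$, with $n^{-1}\log_\lambda K\to0$. If $q>0$ and $\Prb(\|\eta\|>q)<\alpha$, then $\Prb(\hat c>q')\to0$ for every $q'>q$.
\end{itemize}
\end{Theorem}

Part (i) is our main inference result. It holds even if the cap $K$ is far smaller than the shocks; the set is then often the whole line. Part (ii) compares $\hat c$ with the unknown distribution of the error, for every stationary process. An overly large cap costs only a logarithmic number of placebo dates. Part (iii) shows that, in the ergodic setting of \citet{Andrews}, $\hat c$ is asymptotically no larger than the upper $1-\alpha$ quantile of $\|\eta\|$.

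\begin{Remark}
An empirical quantile of the placebo scores cannot replace $\hat c$. Let $U^D_t=0$ and $U^Y_t=2^{(t+\phi)\bmod m}$, with $\phi$ uniform on $\{0,\dots,m-1\}$, and let all effects be zero. This process is bounded, stationary and ergodic. With probability at least $1-T/m$, $U^Y_t$ is proportional to $2^t$ throughout the sample. Then $|\eta^Y|$ exceeds every placebo score, and the true value is rejected.
\end{Remark}

\begin{Corollary}\label{cor:rate}
Let $T\to\infty$ with $e/T$ bounded away from $0$ and $1$. Use harmonic weights, $\lambda=2$, $K=T$, $n=\lceil(\log T)^2\rceil$ and $L=\lfloor(e-1)/(n+1)\rfloor$. Then, uniformly over $\mathcal M$,
\[
\sup_{b\in\widehat C}|b-\theta|=O_p\Bigl(\frac{\sigma+1/T}{\log T}\Bigr).
\]
\end{Corollary}

These choices require no knowledge of $\sigma$, $\underline p$ or $B$.

\section{Optimality}\label{sec:opt}
We now ask whether another procedure, or another target, could do better. The lower bounds in this section apply to all procedures, including nonlinear ones that use the unit-level data.

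\subsection{Instrument strength}
Fix a nonrandom first stage path $p_0,\dots,p_{M-1}\in[0,1]$ that is not identically zero. Continue it linearly to zero by setting $p_l=p_{M-1}\max\{2-(l+1)/M,\,0\}$ for $l\ge M$. Define its \emph{curvature} as
\[
V=\sum_{m\ge1}m\,|p_{m-1}-2p_m+p_{m+1}| .
\]
We have $V\le4\max_lp_l$ if the path is constant, or convex and decreasing, or of the form $p_l=p\min\{(l+1)/h,1\}$ for an integer $h\le M$.

\begin{Theorem}\label{thm:lower}
Fix such a path, $L\le M$ and $s>0$, and put $H^*=H+V\,(8+\log(M/L))$. There is a family of models $(\Prb_\beta)_{\beta\in\mathbb R}$ with this first stage path that satisfies Assumptions \ref{as:iv} and \ref{as:level}. In it, every unit has the effect $\beta$ in every period, $\xi^D_t=0$, and $\xi^Y_t$ is Gaussian with variance $s^2$ and a known continuous spectral density. The family has the following properties.
\begin{itemize}
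\item[(i)] For every estimator $\tilde\beta$ and every nondecreasing loss function $\ell\ge0$,
\[
\sup_\beta\E_\beta\,\ell(|\tilde\beta-\beta|)\ \ge\ \E\,\ell\bigl(\pi s|Z|/H^*\bigr),\qquad Z\sim\mathcal N(0,1).
\]
\item[(ii)] Let $\alpha<1/2$, and let $z$ be the $1-\alpha$ quantile of $Z$. Suppose a confidence set has coverage at least $1-\alpha$ throughout the family. Then, under each $\Prb_\beta$, its diameter is at least $z\pi s/H^*$ with probability at least $1/2-\alpha$.
\end{itemize}
\end{Theorem}

Because the effect is constant in this family, the bounds apply to every convex average of the CLATTs, including averages with data-dependent weights. For a constant path, $H^*$ is of order $\log M$. Part (ii) therefore shows that the rate in Corollary \ref{cor:rate} is minimax. For estimation, the upper and lower bounds also agree in the constant.

\begin{Corollary}\label{cor:minimax}
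Consider a sequence of designs and nonrandom first stage paths along which $V$ and $M/(e-1)$ are bounded. Let $L=\min\{M,e-1\}$, and suppose $H>0$. Fix $s>0$. Let $\mathcal P$ be the class of models with the given path that satisfy Assumptions \ref{as:iv} and \ref{as:level}, have nonrandom $\beta_l$, and have $\Var(\xi^Y_t-\theta\xi^D_t)\le s^2$ and $\Var(\xi^D_t)\le1$.
\begin{itemize}
\item[(i)] An estimator of $\theta$ that is consistent uniformly over $\mathcal P$ exists if and only if $H\to\infty$.
\item[(ii)] If $H\to\infty$, the harmonic Wald-DID estimator satisfies
\[
\lim_{\kappa\to\infty}\limsup\ \sup_{\mathcal P}\E\min\{\kappa,\ H^2(\hat\theta-\theta)^2\}=\pi^2s^2 .
\]
For any other estimator, the same expression with $\liminf$ in place of $\limsup$ is at least $\pi^2s^2$.
\end{itemize}
\end{Corollary}

Hence one set of weights is optimal for all paths of bounded curvature. Asymptotically, there is no cost to heterogeneous effects or to not knowing the path.

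With serially independent shocks, the information about a constant effect is of order $\sum_lp_l^2$. The harmonic strength behaves differently. If take-up rises linearly to $p$ over $h\le L$ periods and then stays there, $H=p\log(L/h)+O(p)$. What matters is how long the first stage lasts relative to how long it takes to arrive. If instead $p_l=(l+1)^{-1/4}$, then $\sum_lp_l^2$ diverges but $H$ is bounded, and no estimator is uniformly consistent.

\subsection{Weighting scheme}
Researchers may prefer other weights on economic grounds. For weights that sum to one, with $a_l=0$ for $l\ge L$, define
\[
\rho(a)=\max_{h\ge1}\ \sum_{l=h-1}^{2h-2}a_l .
\]
This is the largest weight given to a band of horizons $h\le l+1<2h$.

\begin{Theorem}\label{thm:weights}
Consider a sequence of designs and nonrandom weights that sum to one, with $L\le M$ and $2L\le e-1$. An estimator of $\theta(a)$ that is consistent uniformly over $\mathcal M$ exists if and only if $\rho(a)\to0$. Moreover, in every design, each estimator has an error of at least $\min\{\bar\sigma,B\}\rho(a)/4$ with probability at least $0.3$ under some model in $\mathcal M$.
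\end{Theorem}

A single CLATT has $\rho(a)=1$. The summary $\theta^{IV}_{sel}(e)$ has $\rho(a)\ge1/2$, because half of its weight falls on the second half of the post-exposure period. Algorithm \ref{alg} remains valid for these parameters whenever there are enough pre-exposure periods to run it, but no valid set for them can shrink uniformly over $\mathcal M$.

\section{Extensions}\label{sec:ext}

\subsubsection*{Data-driven weights}
When the shocks are weakly dependent, equal weights are much more precise than harmonic weights. We can let the pre-exposure data choose. Take $J$ candidate weight vectors of length $L$, each nonnegative and summing to one. For $w$ in the unit simplex of $\mathbb R^J$, let $a(w)$ be the corresponding mixture. Let $x_j$ be the $2\times J$ matrix whose columns are the contrasts $W_{e+jL}(U)$ for the candidates. It is observed for $j\le-1$, as far back as the sample allows.

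Choose $\epsilon>0$ and an integer $N\ge1$ with $(n+N)L\le e-1$. Draw $\tau$ uniformly from $\{0,\dots,N-1\}$, independently of everything else. Let $w_j$ minimize
\[
\sum_{i=j-\tau}^{j-1}\|x_iw\|^2+\epsilon^2\|w\|^2
\]
over the simplex. Run Algorithm \ref{alg} with the scores $S_j=\|x_jw_j\|$ in step (i) and the weights $\hat a=a(w_0)$ in step (iv).

\begin{Theorem}\label{thm:adapt}
(i) Under Assumptions \ref{as:iv} and \ref{as:incr}, $\Prb(\theta(\hat a)\in\widehat C)\ge1-\alpha$.

(ii) Let $T\to\infty$ with $J$ fixed and $e/T$ bounded away from $0$ and $1$. Take $\lambda=2$, $K=T$, $\epsilon=1/T$, $n=N=\lceil(\log T)^2\rceil$ and $L=\lfloor(e-1)/(2n)\rfloor$. Suppose the candidates include the normalized harmonic weights. Let $v=\min_w\E\|x_0w\|^2$, where the minimum is over the simplex. Then, uniformly over $\mathcal M$,
\[
\sup_{b\in\widehat C}|b-\theta(\hat a)|=O_p(\sqrt v+1/T).
\]
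\end{Theorem}

Theorem \ref{thm:est} gives $\sqrt v\le\pi\sigma/\log L$, so the minimax rate is retained. Suppose that equal weights are also a candidate and that the spectral densities of $\xi^Y_t$ and $\xi^D_t$ are bounded by a constant. Then $v=O(1/L)$, and the same set has radius $O_p(\log T/\sqrt T)$. The target $\theta(\hat a)$ is still a convex average of the CLATTs, but its weights now depend on the pre-exposure data and on $\tau$.

\subsubsection*{Staggered exposure of several regions}
Let regions $g=1,\dots,G$ be exposed at nonrandom dates $e_g$, and let $X_{g,t}$ and $U_{g,t}$ be their gaps from region 0. For fixed weights $\omega_g\ge0$ that sum to one, form the event-time series $\sum_g\omega_gX_{g,e_g+l}$ over the values of $l$ observed for all regions. It satisfies \eqref{eq:model} with $p_l=\sum_g\omega_gp_{g,l}$ and $p_l\beta_l=\sum_g\omega_gp_{g,l}\beta_{g,l}$. If Assumption \ref{as:incr} or \ref{as:level} holds jointly for $(U_{1,t},\dots,U_{G,t})$, it holds for the pooled series. Theorems \ref{thm:est}, \ref{thm:cs} and \ref{thm:adapt} use nothing else about the design, so they apply with any dependence across regions.

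\subsubsection*{Ordered treatment and limited anticipation}
For an ordered treatment, \eqref{eq:model} holds with $p_l$ the average increase in the treatment and $\beta_l$ the average causal response defined in \citet{Miyaji}. Anticipation with a known horizon is handled by moving $e$ back by that horizon. This requires monotonicity in the added periods, and a sample that ends before region 0 begins to anticipate. Theorems \ref{thm:est}, \ref{thm:cs} and \ref{thm:adapt} are unchanged in both cases.

\section{Implications for the application}\label{sec:app}
In the analysis of \citet{Oreopoulos} by \citet{Miyaji}, birth cohorts play the role of periods. Eleven cohorts precede the British reform, and ten lie between the two reforms, so $e=12$ and $M=10$. All of the cohort specific estimates there use the 1946 cohort as the reference. A shock to the regional earnings gap in that cohort therefore shifts every reduced form by its full size. We do not re-estimate the application, because the next result shows that so short a panel cannot support a $95\%$ statement under stationarity alone, even with ideal data.

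\begin{Proposition}\label{prop:short}
Suppose $\alpha<1/e$ and $a_0>0$. Consider the data set in which all treatments and outcomes are zero, except that from date $e$ onward every unit of region 1 is treated and has outcome $y$. Any nonrandomized confidence set for $\theta(a)$ with coverage at least $1-\alpha$ under Assumptions \ref{as:iv} and \ref{as:level} equals $\mathbb R$ at this data set.
\end{Proposition}

At least nineteen pre-exposure periods are thus needed before such data can give an informative $95\%$ set. Algorithm \ref{alg} needs more, because it returns a finite critical value only if $n\ge(1-\alpha)/\alpha$. Our procedure is intended for long monthly or weekly series. In short panels, conclusions must rest on further restrictions on the regional shocks.

\section{Conclusion}\label{sec:conc}
With two regions and a fixed exposure date, stationarity of the violations of parallel trends is enough for finite-sample inference in DID-IV designs. If the shocks are stationary in levels with bounded variance, effects are bounded and the first stage persists, a harmonic average of the CLATTs can also be learned in long panels under arbitrary serial correlation. The worst-case rate is logarithmic and cannot be improved. We have not found the optimal constant for the length of the confidence set, or the threshold for unknown first stage paths of unbounded curvature.

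\appendix
\section{Proofs}
We start with three lemmas. The first concerns an arbitrary stationary sequence.

\begin{Lemma}\label{lem:track}
Let $(S_j)_{j\in\mathbb Z}$ be nonnegative and strictly stationary. Compute $\hat c$ from $S_{-n},\dots,S_{-1}$ by steps (ii) and (iii) of Algorithm \ref{alg}.
\begin{itemize}
\item[(a)] $\Prb(S_0>\hat c)\le\alpha$.
\item[(b)] For $q$ and $\alpha_q$ as in Theorem \ref{thm:cs}(ii), $\Prb(\hat c>\lambda q)\le\Prb(S_0>q)/\alpha_q$.
\item[(c)] Suppose $(S_j)$ is ergodic, $q>0$, $\Prb(S_0>q)<\alpha$, and the tuning constants vary as in Theorem \ref{thm:cs}(iii). Then $\limsup\hat c\le q$ almost surely.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Hold $\lambda$ and $K$ fixed. Write $\hat c_n$ for the critical value when the recursion starts at index $-n$, with $\hat c_0=\infty$, and put $r_n=\Prb(S_0>\hat c_n)$.

The right side of \eqref{eq:rec} is nondecreasing in $Q_j$ and is at most $K$. A run that starts at $-n-1$ is therefore at most $K$ at index $-n$, and from there it stays weakly below the run that starts at $-n$. Step (iii) is nondecreasing in $Q_0$. Hence $\hat c_{n+1}\le\hat c_n$ and $r_{n+1}\ge r_n$.

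Now run \eqref{eq:rec} forward on $S_0,S_1,\dots$, starting from $\tilde Q_0=K$. Define the events
\[
E_j=\{S_j>\tilde Q_j\ \text{and}\ \lambda\tilde Q_j\le K\}.
\]
By stationarity, $\Prb(E_j)=r_j$. On $E_j$ we have $\tilde Q_{j+1}=\lambda\tilde Q_j$. In all cases $\tilde Q_{j+1}\ge\lambda^{-\gamma}\tilde Q_j$, because each of the three terms in the minimum is at least that large. Since $\tilde Q_m\le K$,
\[
0\ \ge\ \log_\lambda(\tilde Q_m/\tilde Q_0)\ \ge\ (1+\gamma)\sum_{j=0}^{m-1}\ind_{E_j}-\gamma m .
\]
Take expectations and use $\gamma/(1+\gamma)=\alpha$. For every $m>n$, we obtain $(m-n)r_n\le\sum_{j<m}r_j\le\alpha m$. Letting $m\to\infty$ gives $r_n\le\alpha$.

(b) Put $z_j=\max\{0,\log_\lambda(Q_j/(\lambda q))\}$ and $\zeta_j=(\ind\{S_j>q\}-\alpha)/(1-\alpha)$. If $S_j>q$, then $\zeta_j=1$ and $Q_{j+1}\le\lambda Q_j$. If $S_j\le q$, then $\zeta_j=-\gamma$ and $Q_{j+1}\le\max\{\lambda^{-\gamma}Q_j,\lambda q\}$. In both cases $z_{j+1}\le\max\{0,z_j+\zeta_j\}$. Iterating, with empty sums equal to zero,
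\begin{equation}\label{eq:lindley}
z_0\le\max\Bigl\{\max_{0\le k<n}\sum_{j=1}^k\zeta_{-j},\ \ \log_\lambda(K/q)+\sum_{j=1}^n\zeta_{-j}\Bigr\}.
\end{equation}
If $z_0=0$, then $Q_0\le\lambda q$ and $\lambda Q_0\le K$, so $\hat c\le\lambda q$. If $z_0>0$, then \eqref{eq:lindley} implies $k^{-1}\sum_{j=1}^k\ind\{S_{-j}>q\}>\alpha_q$ for some $1\le k\le n$. The maximal ergodic inequality states that $\Prb(\sup_kk^{-1}\sum_{j=1}^kI_j>x)\le\E I_1/x$ for every nonnegative stationary sequence $(I_j)$ and every $x>0$. It gives the claim.

(c) By the ergodic theorem, $k^{-1}\sum_{j=1}^k\zeta_{-j}$ converges almost surely to a negative constant. Hence $R=\sup_{k\ge0}\sum_{j=1}^k\zeta_{-j}$ is finite. Since $\log_\lambda(K/q)=o(n)$, the second term in \eqref{eq:lindley} is eventually negative. Thus eventually $Q_0\le\lambda^{1+R}q$, which tends to $q$. Because $K\to\infty$, we also have $\hat c=Q_0$ eventually.
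\end{proof}

\begin{Lemma}\label{lem:geom}
Suppose \eqref{eq:contrast} holds and $|W^Y-bW^D|\le c\sqrt{1+b^2}$. Put $d=c+\|\eta\|$. If $H(a)>2d$, then $|b-\theta(a)|\le2d\sqrt{1+\theta(a)^2}/H(a)$.
\end{Lemma}

\begin{proof}
By \eqref{eq:contrast},
\begin{equation}\label{eq:ar}
W^Y-bW^D=H(a)(\theta(a)-b)+\eta^Y-b\eta^D .
\end{equation}
The Cauchy--Schwarz and triangle inequalities give
\[
H(a)|b-\theta(a)|\le d\sqrt{1+b^2}\le d\sqrt{1+\theta(a)^2}+d\,|b-\theta(a)| .
\]
The claim follows from $H(a)-d\ge H(a)/2$.
\end{proof}

The third lemma is an explicit version of a classical type of estimate for trigonometric series with quasi-convex coefficients; compare \citet{Telyakovskii}.

\begin{Lemma}\label{lem:L1}
For the extended path in Section \ref{sec:opt}, let $P(\omega)=\sum_{l\ge0}p_l\exp(il\omega)$. Then $\int_0^\pi|P(\omega)|\,d\omega\le H^*$.
\end{Lemma}

\begin{proof}
Put $c_m=m(p_{m-1}-2p_m+p_{m+1})$, so that $V=\sum_m|c_m|$. Then
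\begin{equation}\label{eq:tri}
p_l=\sum_{m>l}c_m(1-l/m),
\end{equation}
because the two sides have the same second differences and vanish for large $l$. In particular $p_l\le V$. Write $z=\exp(i\omega)$. By \eqref{eq:tri}, $P=\sum_mc_m\Lambda_m$, where
\[
\Lambda_m(\omega)=\sum_{l=0}^{m-1}\Bigl(1-\frac lm\Bigr)z^l=\frac1{1-z}-\frac{z(1-z^m)}{m(1-z)^2}.
\]
Let $R_m(\omega)=\Lambda_m(\omega)-\ind\{\omega>\pi/m\}/(1-z)$. We have $|R_m|\le m$ on $(0,\pi/m]$ and $|R_m|\le1/(2m\sin^2(\omega/2))$ on $(\pi/m,\pi]$. Therefore
\[
\int_0^\pi|R_m|\,d\omega\le\pi+\frac1m\cot\frac{\pi}{2m}\le\pi+\frac2\pi .
\]
The rest of $P$ is $b(\omega)/(1-z)$, where $b(\omega)=\sum_{m>\pi/\omega}c_m$ and $|b|\le V$. For $k\ge1$, on the interval $(\pi/(k+1),\pi/k]$, equation \eqref{eq:tri} gives
\[
b(\omega)=\sum_{m>k}c_m=p_k+k\sum_{m>k}\frac{c_m}{m}.
\]
The integral of $1/\omega$ over this interval is at most $1/k$. Also $|1-z|^{-1}\le1/\omega+1/2-1/\pi$ on $(0,\pi]$, because $1/\sin x-1/x$ is increasing on $(0,\pi/2]$. Hence
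\[
\int_0^\pi\frac{|b(\omega)|}{|1-z|}\,d\omega\le\sum_{k\ge1}\frac{p_k}k+\sum_{k\ge1}\sum_{m>k}\frac{|c_m|}m+\Bigl(\frac\pi2-1\Bigr)V\le\sum_{k\ge1}\frac{p_k}k+\frac\pi2V .
\]
Together, these bounds give $\int_0^\pi|P|\le\sum_{k\ge1}p_k/k+5.35\,V$.

Let $H_M$ be the harmonic strength when $L=M$. For $1\le k<M$, the number $1/k$ exceeds the corresponding harmonic weight by $1/M+1/k-1/(k+1/2)$. Moreover, $\sum_{k\ge1}(1/k-1/(k+1/2))=2-2\log2<0.62$. The terms with $M\le k<2M$ contribute at most $V$, and later terms vanish. Thus $\sum_{k\ge1}p_k/k\le H_M+2.62\,V$.

Finally, each harmonic weight, taken as zero for $l\ge L$, is nondecreasing in $L$. In passing from $L$ to $M$, the sum of the weights grows by $\sum_{l=L}^{M-1}(l+1/2)^{-1}\le\log(M/L)$. So $H_M\le H+V\log(M/L)$, which completes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:est}}
\begin{proof}
Let $(k_l)$ be a finitely supported real sequence with $\sum_lk_l=0$. It removes $\mu$ and the mean of $\xi_t$. The spectral measure of $c'\xi_t$ has total mass $\Var(c'\xi_t)$, so
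\begin{equation}\label{eq:spec}
\E\Bigl[\Bigl(\sum_lk_l\,c'U_{e+l}\Bigr)^2\Bigr]\le\Var(c'\xi_t)\,\sup_\omega\Bigl|\sum_lk_l\exp(il\omega)\Bigr|^2 .
\end{equation}
For the contrast $W_e$ with weights \eqref{eq:harm}, the modulus on the right is
\[
\Bigl|2\sum_{l<L}a_l\sin\bigl((l+\tfrac12)\omega\bigr)\Bigr|=\Bigl|\sum_{\substack{1\le m<2L\\ m\text{ odd}}}\Bigl(1-\frac m{2L}\Bigr)\frac{4\sin(m\omega/2)}m\Bigr| .
\]
The last sum is a Fej\'er mean of the square wave $\pi\operatorname{sign}(\sin x)$, evaluated at $x=\omega/2$. A Fej\'er mean is an average of the function against a probability density, so its modulus is at most $\pi$. This proves the first claim and gives $\E\|\eta\|^2\le\pi^2\sigma^2$.

By Markov's inequality, $\|\eta\|\le\pi\sigma/\sqrt\delta$ with probability at least $1-\delta$. If also $H>2\pi\sigma/\sqrt\delta$, then $W^D>0$, and Lemma \ref{lem:geom} applies with $b=\hat\theta$ and $c=0$. On $\mathcal M$ we have $H\ge\underline p\log L$ and $|\theta|\le B$, which gives the last claim.
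\end{proof}

\paragraph{Proof of Theorem \ref{thm:cs}}
\begin{proof}
The contrast $W_t(U)$ is a fixed linear function of the increments of $U$ at dates $t-L+1,\dots,t+L-1$. By Assumption \ref{as:incr}, the variables $S_j=\|W_{e+jL}(U)\|$, $j=-n,\dots,0$, are distributed as a segment of a strictly stationary sequence. For $j\le-1$, the contrast uses only dates in $\{1,\dots,e-1\}$, where $X=U$. So these $S_j$ are the scores of Algorithm \ref{alg}, while $S_0=\|\eta\|$.

By \eqref{eq:ar} with $b=\theta(a)$, the event $S_0\le\hat c$ implies $\theta(a)\in\widehat C$. This holds for every realization, so $\theta(a)$ may be random. Parts (i)--(iii) now follow from parts (a)--(c) of Lemma \ref{lem:track}.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:rate}}
\begin{proof}
Fix $\kappa\ge1$ and put $q=\kappa(\sigma+1/T)$. For large $T$ we have $L\le M$ and $4q\le K$. We also have $\alpha_q\ge\alpha/2$, since $\log_2(K/q)\le2\log_2T=o(n)$. Theorem \ref{thm:est} gives $\Prb(\|\eta\|>q)\le\pi^2/\kappa^2$. By Theorem \ref{thm:cs}(ii), $\hat c+\|\eta\|\le3q$ with probability at least $1-(1+2/\alpha)\pi^2/\kappa^2$. For large $T$, $H\ge\underline p\log L>6q$. Lemma \ref{lem:geom} then bounds the radius by $6q\sqrt{1+B^2}/(\underline p\log L)$, and $\log L/\log T\to1$.
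\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}}
\begin{proof}
In this proof, integrals are over $[-\pi,\pi]$ with respect to $d\omega/(2\pi)$. The function $|P|$ is even, so Lemma \ref{lem:L1} gives $A=\int|P|\le H^*/\pi$. Let $(u_t)$ be a centered stationary Gaussian process with spectral density $f=s^2|P|/A$. Its variance is $s^2$.

Index the units of each region by $i\in(0,1]$, with the uniform distribution. Let $D^\infty_{i,t}=0$ and $Y_{i,t}(1)=Y_{i,t}(0)+\beta$ for all units. In region 0, let $Y_{i,t}(0)=0$. In region 1, let $D^e_{i,e+l}=\ind\{i\le p_l\}$, and let
\[
Y_{i,t}(0)=\begin{cases}\ind\{i\le p_l\}\,u_t/p_l&\text{if } t=e+l\ge e\text{ and }p_l>0,\\ u_t&\text{otherwise.}\end{cases}
\]
Then $U_t=(u_t,0)'$, and both assumptions hold. All unit-level data are known functions of
\[
X^Y_t=\beta g_t+u_t,\qquad t=1,\dots,T,
\]
where $g_t=p_{t-e}$ for $t\ge e$ and $g_t=0$ otherwise.

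The covariance matrix $\Sigma$ of $(u_1,\dots,u_T)$ is nonsingular, because $f>0$ almost everywhere. The generalized least squares estimator is sufficient for $\beta$ and has the law $\mathcal N(\beta,1/\mathcal I)$, where $\mathcal I=g'\Sigma^{-1}g$. For $k\in\mathbb R^T$, put $\hat k(\omega)=\sum_tk_t\exp(i(t-e)\omega)$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
(k'g)^2=\Bigl|\int\hat k\,\overline P\Bigr|^2\le\int|\hat k|^2f\ \int\frac{|P|^2}f=(k'\Sigma k)\,\frac{A^2}{s^2}.
\]
Taking $k=\Sigma^{-1}g$ gives $\sqrt{\mathcal I}\le A/s\le H^*/(\pi s)$.

For a normal mean with known variance and a loss that is nondecreasing in the absolute error, the observation itself is minimax \citep[Chapter 8]{vdV}. This proves (i).

For (ii), let $C$ be the confidence set and put $r=z\pi s/H^*$, so that $r\sqrt{\mathcal I}\le z$. The test that rejects when $\beta+r\notin C$ has level $\alpha$ under $\Prb_{\beta+r}$. By the Neyman--Pearson lemma, its power under $\Prb_\beta$ is at most $\Prb(Z\le r\sqrt{\mathcal I}-z)\le1/2$. Hence $C$ contains both $\beta$ and $\beta+r$ with $\Prb_\beta$-probability at least $1/2-\alpha$.
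\end{proof}

\paragraph{Proof of Corollary \ref{cor:minimax}}
\begin{proof}
Here $H^*=H+O(1)$, and the family in Theorem \ref{thm:lower} lies in $\mathcal P$ with $\theta=\beta$. If $H$ is bounded along a subsequence, Theorem \ref{thm:lower}(i) with $\ell(x)=\ind\{x>1\}$ rules out uniform consistency. If $H\to\infty$, take $\ell(x)=\min\{\kappa,H^2x^2\}$. The lower limit of the maximal risk of any estimator is then at least $\E\min\{\kappa,\pi^2s^2Z^2\}$, which tends to $\pi^2s^2$ as $\kappa\to\infty$.

For the upper bound, fix $\varepsilon\in(0,1)$. When $|\eta^D|\le\varepsilon H$, equation \eqref{eq:contrast} gives $H|\hat\theta-\theta|\le|\eta^Y-\theta\eta^D|/(1-\varepsilon)$. Since $\theta$ and $H$ are nonrandom, Theorem \ref{thm:est} yields
\[
\E\min\{\kappa,H^2(\hat\theta-\theta)^2\}\le\frac{\pi^2s^2}{(1-\varepsilon)^2}+\frac{\kappa\pi^2}{\varepsilon^2H^2}.
\]
Let $H\to\infty$ and then $\varepsilon\to0$. This proves (ii), which implies that $\hat\theta$ is uniformly consistent.
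\end{proof}

\paragraph{Proof of Theorem \ref{thm:weights}}
\begin{proof}
We first prove the lower bound. Let $h$ attain the maximum in $\rho(a)$, and put $m=2h-1$ and $s=\min\{\bar\sigma,B\}$. In region 0, all treatments and outcomes are zero. In region 1, all units have $D^\infty_{i,t}=0$, are compliers from date $e$ onward, and have
\[
Y_{i,t}(0)=\frac s{\sqrt m}\sum_{j=0}^{m-1}\varepsilon_{t-j},
\]
where the $\varepsilon_t$ are independent standard normal variables. In the first model all effects are zero. In the second, every unit has the effect
\[
\beta_l=\frac sm\max\bigl\{0,\ \min\{l+1,\,2m-1-l\}\bigr\}\in[0,s]
\]
in period $e+l$. Both models lie in $\mathcal M$. Since $\beta_l\ge s/2$ for $h-1\le l\le2h-2$, their targets differ by at least $s\rho(a)/2$.

The data of the second model are obtained from those of the first by adding $m^{-1/2}$ to each of $\varepsilon_e,\dots,\varepsilon_{e+m-1}$. This shift has Euclidean norm one. The two error probabilities of any test between the models therefore sum to at least $2\Prb(Z\le-1/2)>0.6$. Apply this to the test that selects the target nearer to the estimate. This gives the stated bound and shows that $\rho(a)\to0$ is necessary.

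For sufficiency, let $\Gamma=(a_{i+j})_{i,j\ge0}$, and let $\Gamma_1$ be its part with $j\le i$. The row sums of $\Gamma_1$ are at most $\rho(a)$, and its column sums are at most one. By Schur's test, its operator norm is at most $\sqrt{\rho(a)}$. Entrywise, $0\le\Gamma\le\Gamma_1+\Gamma_1'$, so $\|\Gamma\|_{op}\le2\sqrt{\rho(a)}$.

The theorem of \citet{Nehari} states that there is a function $\psi$ on the circle with $\|\psi\|_\infty=\|\Gamma\|_{op}$ whose $l$-th Fourier coefficient is $a_l$ for every $l\ge0$. Averaging $\psi(\omega)$ with $\overline{\psi(-\omega)}$ makes all coefficients real. Let $F_L$ be the Fej\'er kernel, with coefficients $\max\{1-|l|/L,0\}$. Convolve $\psi$ with $2F_{2L}-F_L$. This kernel has $L^1$ norm at most three, and its coefficients equal one for $|l|\le L$ and zero for $|l|\ge2L$.

We obtain real coefficients $k_l$, supported on $-2L<l<L$, with $k_l=a_l$ for $l\ge0$ and $\sup_\omega|\sum_lk_l\exp(il\omega)|\le6\sqrt{\rho(a)}$. Subtract $\sum_lk_l$ from $k_{-1}$. The coefficients now sum to zero, and the supremum at most doubles. By \eqref{eq:model} and \eqref{eq:spec},
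\[
\sum_lk_lX_{e+l}=H(a)(\theta(a),1)'+\tilde\eta,\qquad\E\|\tilde\eta\|^2\le144\,\bar\sigma^2\rho(a).
\]
On $\mathcal M$, $H(a)\ge\underline p$ and $|\theta(a)|\le B$. As in the proof of Theorem \ref{thm:est}, the ratio of the two coordinates is uniformly consistent when $\rho(a)\to0$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:adapt}}
\begin{proof}
(i) The objective is strictly convex, so $w_j$ is unique. Given $\tau$, the score $S_j$ is a fixed function of $(x_{j-\tau},\dots,x_j)$, and the scores are therefore strictly stationary. The weights $w_0$ and the scores $S_{-n},\dots,S_{-1}$ use only dates in $\{1,\dots,e-1\}$. Equation \eqref{eq:contrast} holds with $a=\hat a$ and $\eta=x_0w_0$, so $\|\eta\|=S_0$. Apply Lemma \ref{lem:track}(a) given $\tau$, as in the proof of Theorem \ref{thm:cs}.

(ii) We first bound the tail of $S_0$. For $j\ge0$, let $A_j=\epsilon^2I+\sum_{i=0}^{j-1}x_i'x_i$. Let $\tilde w_j$ minimize $w'A_jw$ over the simplex, and let $G_j$ be the minimum. By stationarity,
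\[
\Prb(S_0>q)=\frac1N\sum_{j=0}^{N-1}\Prb(\|x_j\tilde w_j\|>q).
\]
Put $d_j=\tilde w_{j+1}-\tilde w_j$. The first-order condition for $\tilde w_j$ gives $\tilde w_j'A_jd_j\ge0$, and hence
\[
G_{j+1}-G_j\ge d_j'A_jd_j+\|x_j\tilde w_{j+1}\|^2 .
\]
Let $h_j$ be the largest eigenvalue of $x_jA_j^{-1}x_j'$. If $h_j\le1$, then $\|x_jd_j\|^2\le d_j'A_jd_j$, so $\|x_j\tilde w_j\|^2\le2(G_{j+1}-G_j)$. If $h_j>1$, then
\[
\det A_{j+1}=\det A_j\,\det(I+x_jA_j^{-1}x_j')>2\det A_j .
\]
Both $G_j$ and $\det A_j$ are nondecreasing in $j$. Therefore
\[
\#\{0\le j<N:\|x_j\tilde w_j\|>q\}\le\frac{2G_N}{q^2}+\log_2\det(A_N/\epsilon^2).
\]
We have $\E G_N\le Nv+\epsilon^2$. By Minkowski's inequality, each column of $x_j$ has mean squared norm at most $4\sigma^2$. Bounding the determinant by the $J$-th power of the average eigenvalue and using Jensen's inequality, we obtain
\[
\Prb(S_0>q)\le\frac{2(v+\epsilon^2)}{q^2}+\frac JN\log_2\Bigl(1+\frac{4N\sigma^2}{\epsilon^2}\Bigr).
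\]

Fix $\kappa\ge1$ and take $q=\kappa(\sqrt v+1/T)$. The right side is at most $2/\kappa^2+o(1)$, uniformly over $\mathcal M$. Also $q\to0$ uniformly, because $\sqrt v\le\pi\bar\sigma/\log L$. For large $T$ we have $4q\le K$, $\alpha_q\ge\alpha/2$ and $H(\hat a)\ge\underline p>6q$. Apply Lemma \ref{lem:track}(b) given $\tau$, and average over $\tau$. This shows that $\hat c+S_0\le3q$ with probability at least $1-(1+2/\alpha)(2/\kappa^2+o(1))$. On that event, Lemma \ref{lem:geom} bounds the radius by $6q\sqrt{1+B^2}/\underline p$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:short}}
\begin{proof}
Fix $x\in\mathbb R$, and let $\phi$ be uniform on $\{0,\dots,e-1\}$. In region 0, all treatments and outcomes are zero. In region 1, all units have $D^\infty_{i,t}=0$, are compliers from date $e$ onward, and have
\[
Y_{i,t}(0)=x\,\ind\{t\equiv\phi\ (\mathrm{mod}\ e)\},\qquad Y_{i,t}(1)-Y_{i,t}(0)=y-x\,\ind\{t\equiv0\ (\mathrm{mod}\ e)\}.
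\]
Both assumptions hold. When $\phi=0$, which has probability $1/e>\alpha$, the data are those in the statement. The confidence set at those data must therefore contain $\theta(a)=y-cx$, where $c\ge a_0/\sum_la_l>0$ does not depend on $x$. Since $x$ is arbitrary, the set is $\mathbb R$.
\end{proof}

\end{document}
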